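\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{The Missing Factor in the Bernstein Inequality for Stochastic
Integrals of Multivariate Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the upper tail of stochastic integrals of multivariate point
processes, and of general locally square integrable martingales, when
Bernstein's condition with scale $K$ is imposed only on the accumulated
moments of the jumps. The probability of reaching $y\sqrt{2u}+Ku$ while the
predictable variation is at most $y^2$ is known to be at most $e^{-u}$. We
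lower this bound to $Ce^{-u}\sqrt{(\log u)/u}$ for all $u\ge2$ and $y,K>0$,
and we prove that this order, including the logarithm, is optimal. This
sharpens inequalities of van de Geer and of Wang, Lin and Su. As
applications, we treat discrete time martingales and maxima of finitely many
stochastic integrals.
\end{abstract}

\begin{keyword}
Bernstein inequality \sep Missing factor \sep Multivariate point process
\sep Steiner point.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Concentration inequalities proved by exponential moments often have the right
exponent but miss a factor of polynomial size. See Bercu, Delyon and Rio
\cite{bdr} for the exponential theory, and Talagrand \cite{ta} and Bentkus
\cite{be} for the missing factors. The aim of this paper is to find the
missing factor in the Bernstein inequality of Wang, Lin and Su \cite{wls}.

We first recall the independent case. Let $\xi_1,\dots,\xi_n$ be independent
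and centered, with $\sum_k\EE|\xi_k|^m\le\frac{m!}{2}K^{m-2}y^2$ for all
integers $m\ge2$. Bernstein's inequality states that
\begin{equation}\label{classical}
\PP(\xi_1+\dots+\xi_n\ge x)\le\exp\Big(-\frac{x^2}{2(xK+y^2)}\Big),\qquad x>0.
\end{equation}
Freedman \cite{fr} proved a version for martingales with bounded increments.
Van de Geer \cite{vdg} allowed continuous time and unbounded jumps, by placing
the moment condition on the compensators of the powers of the jumps.

For a locally square integrable martingale $M$ with $M_0=0$, let $\mu^M$ be
its jump measure and $\nu^M$ the compensator of $\mu^M$. In the notation of
Jacod and Shiryaev \cite{js}, put
\[
V_{2,t}=\langle M,M\rangle_t,\qquad V_{m,t}=(u^+)^m*\nu^M_t,\quad m\ge3.
\]
Our main example is $M=W*(\mu-\nu)$, where $\mu$ is a multivariate point
process with compensator $\nu$ and $W$ is a predictable function. Write
$a_t=\int\nu(\{t\}\times du)$ and $\hat W_t=\int W(t,u)\nu(\{t\}\times du)$.
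Then $V_{2,t}$ and $V_{m,t}$ are, respectively,
\begin{align*}
C(W)_t&=(W-\hat W)^2*\nu_t+\sum_{s\le t}(1-a_s)\hat W_s^2,\\
Q(W,m)_t&=\big((W-\hat W)^+\big)^m*\nu_t
          +\sum_{s\le t}(1-a_s)\big((-\hat W_s)^+\big)^m .
\end{align*}
Theorem 1.1 of \cite{wls} assumes a first moment condition $\Xi(W)_t\le K$ and
\begin{equation}\label{bc}
Q(W,m)_t\le\frac{m!}{2}K^{m-2}C(W)_t,\qquad t>0,\ m\ge3.
\end{equation}
It shows that the right side of \eqref{classical} is a bound for
\begin{equation}\label{prob}
\PP\big(W*(\mu-\nu)_t\ge x\text{ and }C(W)_t\le y^2\text{ for some }t\big).
\end{equation}

A better exponent is known. Throughout the paper, $z>0$ is defined by
\begin{equation}\label{z}
x=yz+\frac{Kz^2}{2}.
\end{equation}
Optimizing the exponential supermartingale bounds \eqref{prob} by
$e^{-z^2/2}$; see de la Pe\~na \cite{dlp} and \cite{bdr} for discrete time,
and Howard et al.\ \cite{hrms} for a general treatment. To our knowledge, no
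bound of smaller order has been published under \eqref{bc}.

Missing factors have been found under other assumptions. Bentkus \cite{be},
Pinelis \cite{pi} and Kuchibhotla \cite{ku} treat martingales whose increments
are bounded, at least from above, and Storopoli \cite{st} finds exact bounds
for adapted sums of $[0,1]$-valued variables. Fan, Grama and Liu \cite{fgl1}
treat independent sums under Bernstein's condition. The closest result is
their Theorem 2.3 in \cite{fgl2}. It concerns discrete time martingales with a
Bernstein condition on each increment and a nearly deterministic predictable
variation. When that variation equals $y^2$ and $y\ge2K$, it multiplies
$e^{-z^2/2}$ by a factor of order
\[
\frac1{1+z}+\frac{Kz^2}{y}+\frac Ky\log\frac yK,\qquad z\le y/K.
\]
This is of order $1/(1+z)$ for $z=O((y/K)^{1/3})$, and the gain disappears
when $z$ reaches $(y/K)^{1/2}$.

Condition \eqref{bc} restricts only accumulated moments. A process can leave
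part of them unused and spend them later on a jump aimed at the level $x$. We
show that this produces an extra factor $\sqrt{\log z}$ over the Gaussian
tail, and nothing more. Let $\Phi$ be the standard normal distribution
function and $\bar\Phi=1-\Phi$. Recall that
$\bar\Phi(z)\asymp e^{-z^2/2}/(1+z)$, where $\asymp$ means equality up to
absolute constant factors.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for every locally square
integrable martingale $M$ with $M_0=0$ and all $x,y,K>0$,
\begin{multline}\label{main}
\PP\Big(\text{for some }t:\ M_t\ge x\text{ and }
V_{m,t}\le\frac{m!}{2}K^{m-2}y^2\text{ for all }m\ge2\Big)\\
\le C\,\bar\Phi(z)\Big(1+\frac{\log(e+z)}{\log(e+y^2/(Kx))}\Big)^{1/2}.
\end{multline}
In particular, under \eqref{bc} alone, the right side bounds \eqref{prob}.
\end{theorem}

The proof is in Section 2. It compares $M$ with a compound Poisson variable.
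The main step replaces the unused moments, which need not be the moments of a
positive measure, by a predictable positive measure.

We next turn to the lower bound. Let $p(x,y,K)$ be the supremum of
\eqref{prob} over all stochastic integrals satisfying \eqref{bc}.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for $x>0$ and $y\ge K>0$,
\begin{equation}\label{low}
p(x,y,K)\ge c\,\bar\Phi(z)\big(1+\min\{1,Kx/y^2\}\log(e+z)\big)^{1/2}.
\end{equation}
This holds already for integrals with $W>0$ and $a_t\equiv0$.
\end{theorem}

Together, the theorems give the exact order whenever $y\ge K$ and the term
$xK$ dominates in \eqref{classical}:
\begin{equation}\label{order}
p(x,y,K)\asymp\bar\Phi(z)\sqrt{\log(e+z)},\qquad Kx\ge y^2\ge K^2.
\end{equation}
If instead $y\ge K$ and $x/K\le(y/K)^{2-\delta}$ with $\delta\in(0,1)$, then
$p(x,y,K)$ is of order $\bar\Phi(z)$, with constants depending on $\delta$.
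Taking $z=\sqrt{2u}$, we also obtain the best bound that is uniform in $y$
and $K$:
\begin{equation}\label{uniform}
\sup_{y,K>0}p\big(y\sqrt{2u}+Ku,\,y,\,K\big)\asymp
e^{-u}\sqrt{\frac{\log u}{u}},\qquad u\ge2.
\end{equation}
We do not determine the exact order of $p(x,y,K)$ for $y<K$, or in the
transition zone where $Kx/y^2\to0$ more slowly than every power of $K/y$. Our
constant $C$ is also very large, so the gain over $e^{-z^2/2}$ is one of
order. Applications are given in Section 3.

\section{Proofs of Theorems \ref{upper} and \ref{lower}}

The letters $C,c$ denote positive absolute constants that may change from line
to line. Numbered constants are absolute and fixed. By scaling we take $K=1$.
Put
\[
v=y^2,\qquad r=\sqrt{1+2x/v},\qquad \lambda=1-1/r,\qquad \alpha=vr/2.
\]
Direct computation gives $z=\lambda r\sqrt v$ and
\begin{equation}\label{ids}
\lambda x-\frac{v\lambda^2}{2(1-\lambda)}=\frac{z^2}{2}=x+v-2\alpha,
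\qquad \lambda r\sqrt{2\alpha}=z\sqrt r .
\end{equation}

We need some notation and four lemmas. Fix an integer $N\ge3$ and
$0<\varepsilon\le1/20$. The number $\varepsilon$ will be chosen as an absolute
constant at the end of the proof of Lemma \ref{online}; until then no constant
depends on it. Set
\[
s=\frac{\sqrt N}{\varepsilon\lambda},\qquad \theta=\frac\varepsilon s,
\qquad \eta=v\sum_{m\ge N}m^2\lambda^m .
\]
Let $\cH$ be the class of functions $F(w)=e^{\lambda w}g(w)$ on $\mathbb R$
with $g$ smooth, positive, bounded, and $|g^{(p)}|\le\theta^pg$ for all
$p\ge1$. The class is translation invariant, and each such $g$ is the sum of
its Taylor series. Since $\theta\le\lambda/400$, we have
$0\le F^{(k)}\le2\lambda^kF$ for $k\le4$. Hence
\[
D_uF(w):=\frac{F(w+u)-F(w)-uF'(w)}{u^2}=\int_0^1(1-t)F''(w+tu)\,dt
\]
is nonnegative, nondecreasing in $u\in\mathbb R$, and convex in $w$.

For a measure $\sigma$ on $[0,\infty)$, possibly signed, write
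\[
A_\sigma F=\int D_uF\,\sigma(du),\qquad
\langle\sigma,F\rangle=A_\sigma F(0),\qquad
\Lambda(\sigma)=\langle\sigma,e^{\lambda\,\cdot}\rangle .
\]
All measures used in this way satisfy $\Lambda(|\sigma|)<\infty$. We write
$\sigma\preceq\sigma'$ if $\langle\sigma,F\rangle\le\langle\sigma',F\rangle$
for all $F\in\cH$. For $\sigma\ge0$, let $Z_\sigma$ be the centered infinitely
divisible variable with
$\log\EE e^{itZ_\sigma}=\int(e^{itu}-1-itu)u^{-2}\sigma(du)$, and let
$P_\sigma F(w)=\EE F(w+Z_\sigma)$. Then
$\EE e^{\lambda Z_\sigma}=e^{\Lambda(\sigma)}$,
$P_{\sigma+\sigma'}=P_\sigma P_{\sigma'}$, and $P_\sigma$ maps $\cH$ into
itself. As $A_\sigma$ is the generator of $(P_{t\sigma})_{t\ge0}$,
\begin{equation}\label{interp}
P_{\sigma'}F-P_\sigma F=\int_0^1A_{\sigma'-\sigma}P_{(1-t)\sigma+t\sigma'}F\,dt .
\end{equation}
This identity and Jensen's inequality, applied to $F$ and to $A_\sigma F$,
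show that for $\sigma,\sigma'\ge0$ and $F\in\cH$,
\begin{equation}\label{mono}
F\le F+A_\sigma F\le P_\sigma F,\qquad
\sigma\preceq\sigma'\ \Longrightarrow\ P_\sigma F\le P_{\sigma'}F .
\end{equation}

Let $\cK$ be the set of positive measures $\kappa$ on $[0,\infty)$ with
\[
\int u^{m-2}\kappa(du)\le\frac{v\,m!}{2},\qquad m\ge2 .
\]
It is convex and weakly compact, and every moment is continuous on it. The
measure $\kappa^*(du)=\frac v2u^2e^{-u}du$ gives equality for all $m$, and
$\Lambda(\kappa^*)=v\lambda^2/(2(1-\lambda))$.

We now localize in the jump size. For $j\in\mathbb Z$ and integers $p\ge0$ put
\begin{gather*}
\chi_j(u)=\Phi(u/s-j)-\Phi(u/s-j-1),\qquad u_j=(|j|+1)s,\\
F_{j,p}(w)=\frac{e^{\lambda w}}{p!}\Big(\frac{w-u_j}{s}\Big)^p,\qquad
\ell_{j,p}(\kappa)=\langle\chi_j\cdot(\kappa^*-\kappa),F_{j,p}\rangle .
\end{gather*}
Then $\sum_j\chi_j=1$, and $\chi_j\ge1/3$ on $[js,(j+1)s]$. The unused moments
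of $\kappa\in\cK$ are measured by
\[
\rho_m(\kappa)=\frac{\lambda^m}{m!}\int u^{m-2}(\kappa^*-\kappa)(du)\ge0 .
\]
With $\eta_j=\eta/(1+j^2)$, define
\[
R_j=\eta_j+\sum_{\substack{2\le m<N\\ js\le m/\lambda<(j+1)s}}\rho_m,
\qquad \bar R_j=\sum_{l\in\mathbb Z}e^{-(j-l)^2/32}R_l .
\]
The functions $\ell_{j,p}$, $R_j$, $\bar R_j$ are affine and continuous on
$\cK$. Also $R_j>0$ and $\sum_j\max_{\cK}R_j<\infty$.

\begin{lemma}\label{local}
There is a constant $C_0$ such that, on $\cK$ and for all $j,p$,
\begin{equation}\label{loc}
|\ell_{j,p}|\le C_0\bar R_j,\qquad
\ell_{j,0}+C_0\eta_j\ge\tfrac13R_j-C_0\varepsilon\bar R_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $J(u)=F_{j,p}(u)-F_{j,p}(0)-uF_{j,p}'(0)$ and $H=\chi_jJ$. Then $H$ is
entire, $H(0)=H'(0)=0$, and
$\ell_{j,p}(\kappa)=\int H(u)u^{-2}(\kappa^*-\kappa)(du)$.

For $\xi\ge0$ and $\zeta\in\mathbb C$, the formula for the normal density gives
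\[
|\chi_j(\xi+\zeta)|\le C\exp\big(-(\xi/s-j)^2/8+2|\zeta|^2/s^2\big).
\]
Put $G_j(\xi)=\exp(-(\xi/s-j)^2/16)$. Using Cauchy's estimate on a circle of
radius $s$ for the derivative, we get
\begin{equation}\label{chi}
\big(|\chi_j(\xi+\zeta)|+s|\chi_j'(\xi+\zeta)|\big)\,e^{|\xi/s-j|}
\le CG_j(\xi)e^{4|\zeta|^2/s^2}.
\end{equation}

Fix $u\ge0$ and $2\le m\le N$. Write the circle of radius $m/\lambda$ about
$u$ as $\xi+\zeta$, where $\xi=u+m/\lambda$ and
$\zeta=(m/\lambda)(e^{i\vartheta}-1)$, and put $\Delta=m(1-\cos\vartheta)$. Then
\[
|e^{\lambda(\xi+\zeta)}|=e^{\lambda\xi-\Delta},\qquad
|\zeta|^2/s^2\le2\varepsilon^2\Delta,\qquad
|\xi+\zeta|\le\xi,\qquad \Delta\le2\lambda\xi .
\]
Since $t^p/p!\le e^t$ for $t\ge0$ and $|\xi-u_j|/s\le|\xi/s-j|+1$, we have
\[
|F_{j,p}(\xi+\zeta)|\le\exp\big(\lambda\xi-\Delta+|\xi/s-j|+1+|\zeta|/s\big).
\]
Since $|j|\le|\xi/s-j|+\varepsilon\lambda\xi$, the linear part of
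$J(\xi+\zeta)$ has modulus at most
$(1+2\lambda\xi)e^{|j|+1}\le Ce^{|\xi/s-j|+\lambda\xi/2}$. Therefore
\begin{equation}\label{J}
|J(\xi+\zeta)|\le C\exp\big(\lambda\xi-\Delta/4+|\xi/s-j|+|\zeta|^2/s^2\big).
\end{equation}
By \eqref{chi} and \eqref{J},
$|H(\xi+\zeta)|\le CG_j(\xi)e^{\lambda\xi-\Delta/8}$. We have
$m!(e/m)^m\le C\sqrt m$ and
$\int_{-\pi}^{\pi}e^{-\Delta/8}d\vartheta\le C/\sqrt m$, so Cauchy's formula
yields
\begin{equation}\label{der}
|H^{(m)}(u)|\le C\lambda^me^{\lambda u}G_j(u+m/\lambda).
\end{equation}
For $p=0$ and $u=0$, apply the same argument to $(\chi_j-\chi_j(\xi))J$. The
bound on $\chi_j'$ supplies the extra factor
$|\zeta|/s\le\varepsilon\sqrt{2\Delta}$, so on the circle this function is
bounded by $C\varepsilon G_j(\xi)e^{\lambda\xi-\Delta/8}$. As
$J^{(m)}(0)=\lambda^m$,
\begin{equation}\label{der0}
|\lambda^{-m}H^{(m)}(0)-\chi_j(m/\lambda)|\le C\varepsilon G_j(m/\lambda)
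\qquad(p=0).
\end{equation}

Note that $G_j(\xi)\le C(1+\xi/s)^2/(1+j^2)$. By \eqref{der} with $m=N$, the
difference between $H(u)$ and its Taylor polynomial of degree $N-1$ at $0$ is
at most
\[
\frac{C(N+\lambda u)^2}{1+j^2}\sum_{m\ge N}\frac{(\lambda u)^m}{m!}
\le\frac{C}{1+j^2}\sum_{m\ge N}m^2\frac{(\lambda u)^m}{m!}.
\]
Integrating against $u^{-2}(\kappa^*+\kappa)(du)$ gives
\[
\Big|\ell_{j,p}(\kappa)-\sum_{m=2}^{N-1}\lambda^{-m}H^{(m)}(0)\rho_m(\kappa)\Big|
\le C\eta_j .
\]
Finally, $G_j\le Ce^{-(j-l)^2/32}$ on $[ls,(l+1)s]$, so \eqref{loc} follows
from \eqref{der} and \eqref{der0}.
\end{proof}

The next lemma is the Steiner point argument of Bubeck, Klartag, Lee, Li and
Sellke \cite[Theorem 2.1]{bklls}, written for the Hilbert cube.

\begin{lemma}\label{steiner}
One can assign to each nonempty compact convex set
$\mathcal C\subset[-1,1]^{\{0,1,\dots\}}$ a point
$\mathfrak s(\mathcal C)\in\mathcal C$ so that, whenever
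$\mathcal C_1\supset\dots\supset\mathcal C_T$,
\[
\sum_{t<T}\sum_{p\ge0}4^{-p}
|\mathfrak s_p(\mathcal C_t)-\mathfrak s_p(\mathcal C_{t+1})|\le8 .
\]
\end{lemma}

\begin{proof}
Let $\xi_0,\xi_1,\dots$ be independent standard normal variables and
$h_{\mathcal C}=\max_{q\in\mathcal C}\sum_p2^{-p}\xi_pq_p$. This is convex and
Lipschitz in each $\xi_p$. Hence, almost surely, every maximizer satisfies
$q_p=2^p\partial h_{\mathcal C}/\partial\xi_p$ for all $p$, and the maximizer
is unique. Let $\mathfrak s(\mathcal C)\in\mathcal C$ be its mean. Gaussian
integration by parts gives
$\mathfrak s_p(\mathcal C)=2^p\EE[\xi_ph_{\mathcal C}]$. Since
$h_{\mathcal C_t}$ decreases in $t$,
\[
\sum_{t<T}|\mathfrak s_p(\mathcal C_t)-\mathfrak s_p(\mathcal C_{t+1})|
\le2^p\EE\big[|\xi_p|(h_{\mathcal C_1}-h_{\mathcal C_T})\big]
\le2^{p+1}\sum_{k\ge0}2^{-k}\EE|\xi_p\xi_k|\le2^{p+2}.
\]
Multiply by $4^{-p}$ and sum.
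\end{proof}

We would like to use $\kappa^*-\kappa$ as the measure that remains after
$\kappa$ has been spent, but it is signed. The following deterministic lemma
gives a positive substitute that does not look into the future.

\begin{lemma}\label{online}
For a suitable absolute constant $\varepsilon$ there is a measure
$\varpi\ge0$, with $\Lambda(\varpi)\le C\eta$, that has the following
property. For every sequence $\kappa_1\le\kappa_2\le\cdots$ in $\cK$ there are
measures $\sigma_t\ge0$, with $\sigma_t$ depending only on
$\kappa_1,\dots,\kappa_t$, such that
\[
\kappa^*+\varpi\succeq\sigma_1+\kappa_1\succeq\sigma_2+\kappa_2\succeq\cdots .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the cost of a change in block $j$.} Let $e_j$ be the point mass
at $u_j$, normalized by $\Lambda(e_j)=1$, and put $\varpi=C_0\sum_j\eta_je_j$.
Then $\langle e_j,F_{j,0}\rangle=1$. For $p\ge1$, with
$\tau=\lambda u_j\ge20$,
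\[
|\langle e_j,F_{j,p}\rangle|\le
\frac{(1+2\tau)e^{\varepsilon\tau}}{e^\tau-1-\tau}\le1 .
\]
Fix $F=e^{\lambda\,\cdot}g\in\cH$ and write $E_j=\langle e_j,F\rangle$. None
of the choices made below depends on $F$. We have
\begin{equation}\label{expand}
F=\sum_{p\ge0}s^pg^{(p)}(u_j)F_{j,p},\qquad
|s^pg^{(p)}(u_j)|\le\varepsilon^pg(u_j).
\end{equation}
Thus $|E_j-g(u_j)|\le g(u_j)/19$. Since
$g(u_{j\pm1})\ge e^{-\varepsilon}g(u_j)$, it follows that
\begin{equation}\label{neigh}
E_{j\pm1}\ge\tfrac34E_j>0 .
\end{equation}
For $\kappa,\kappa'\in\cK$ define a signed measure and a distance by
\[
\Gamma_j(\kappa)=\chi_j\cdot(\kappa^*-\kappa)-\ell_{j,0}(\kappa)e_j,\qquad
d_j(\kappa,\kappa')=\sum_{p\ge0}4^{-p}|\ell_{j,p}(\kappa)-\ell_{j,p}(\kappa')|.
\]
We may insert \eqref{expand} term by term in
$\langle\Gamma_j(\kappa),F\rangle$, because $\chi_j(u)D_uF_{j,p}(0)$ is
bounded uniformly in $u\ge0$ and $p$. The term $p=0$ vanishes, so
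\begin{equation}\label{cost}
|\langle\Gamma_j(\kappa)-\Gamma_j(\kappa'),F\rangle|
\le4\varepsilon g(u_j)d_j(\kappa,\kappa')
\le8\varepsilon E_jd_j(\kappa,\kappa').
\end{equation}

\emph{Step 2: finding unused moments.} The sets
$\cK_t=\{\kappa\in\cK:\kappa\ge\kappa_t\}$ are nonempty, compact, convex and
decreasing in $t$. For $i\in\mathbb Z$, let $\beta_i(t)$ be the smallest
number $2^k$, $k\in\mathbb Z$, that is at least $\min_{\cK_t}\bar R_i$. It is
nondecreasing in $t$.

Let $(k_n)_{n\ge0}$ be the walk on $\mathbb Z$ with unit steps that starts at
$0$ and turns at $1,-2,4,-8,\dots$. This is the doubling search of Beck and
Newman \cite{bn}. It reaches each $l$ within $9|l|$ steps. Indeed, if $l$ is
first reached on the way to $(-2)^k$, the time is $2(2^k-1)+|l|$, and
$|l|>2^{k-2}$.

Put $C_1=2\sum_le^{-l^2/32}4^{9|l|}$. Call $n$ \emph{available} for $i$ at
time $t$ if, with $j=i+k_n$, some $\kappa\in\cK_t$ satisfies
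\begin{equation}\label{avail}
\max\{\bar R_j(\kappa),\,4^n\beta_i(t)\}\le C_1R_j(\kappa).
\end{equation}
Such an $n$ exists. Take any $\kappa\in\cK_t$, and let $j$ maximize
$4^{-9|i-j|}R_j(\kappa)$. At $\kappa$ we then have
$R_l\le4^{9|l-i|-9|j-i|}R_j\le4^{9|l-j|}R_j$ for all $l$. Hence
$\bar R_j\le C_1R_j$ and $\beta_i(t)\le2\bar R_i\le C_14^{-9|i-j|}R_j$, and we
can take $n\le9|i-j|$.

Let $n_i(t)$ be the least available $n$. An index that is available at time
$t+1$ is available at time $t$, so $n_i(t)$ is nondecreasing.

\emph{Step 3: selections that move little.} Fix $j\in\mathbb Z$ and $n\ge0$,
let $i=j-k_n$, and put
\begin{align*}
a_{j,n}(t)&=4^n\beta_i(t)1_{\{n=n_i(t)\}},\qquad
b_{j,n}(t)=\max\{\beta_j(t),\,4^n\beta_i(t)1_{\{n\le n_i(t)\}}\},\\
\cK^{j,n}_t&=\{\kappa\in\cK_t:\ C_1R_j(\kappa)\ge a_{j,n}(t),\
\bar R_j(\kappa)\le2b_{j,n}(t)\}.
\end{align*}
This compact convex set is nonempty. If $a_{j,n}(t)=0$, it contains a
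minimizer $\kappa^\circ$ of $\bar R_j$ on $\cK_t$. Otherwise, take $\kappa$ as
in \eqref{avail} and $q=a_{j,n}(t)/(C_1R_j(\kappa))\le1$. The mixture
$q\kappa+(1-q)\kappa^\circ$ has $C_1R_j\ge a_{j,n}(t)$ and
$\bar R_j\le a_{j,n}(t)+\beta_j(t)\le2b_{j,n}(t)$.

By \eqref{loc}, the map $(\ell_{j,p}/(2C_0b_{j,n}(t)))_{p\ge0}$ sends
$\cK^{j,n}_t$ onto a compact convex subset of the Hilbert cube. Choose
$\kappa^{j,n}_t\in\cK^{j,n}_t$, by a rule fixed in advance, whose image is the
point given by Lemma \ref{steiner}. Put $\kappa^{j,n}_0=\kappa^*$.

The sequence $b_{j,n}$ is a nondecreasing sequence of powers of $2$. The
sequence $a_{j,n}$ is nondecreasing except for at most one drop to zero. So
time splits into runs on which $b_{j,n}$ is constant and $\cK^{j,n}_t$
decreases, with at most two runs for each value of $b_{j,n}$. On a run with
value $b$, the $d_j$-length of $\kappa^{j,n}_t$ is at most $16C_0b$ by Lemma
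\ref{steiner}. The step into the run has length at most $6C_0b$. Summing a
geometric series,
\begin{equation}\label{length}
\sum_{\tau=1}^td_j(\kappa^{j,n}_{\tau-1},\kappa^{j,n}_\tau)\le Cb_{j,n}(t).
\end{equation}

\emph{Step 4: definition of $\sigma_t$.} Omitting $t$ from the notation, set
\begin{gather*}
B_j=\sum_n2^{-n}a_{j,n},\qquad
S_j=\sum_n2^n\beta_{j-k_n}1_{\{n\le n_{j-k_n}\}},\\
T_j=\sum_n2^{-n-1}\sum_{\tau=1}^td_j(\kappa^{j,n}_{\tau-1},\kappa^{j,n}_\tau).
\end{gather*}
The term $n=0$ of $S_j$ is $\beta_j$, so $\sum_n2^{-n-1}b_{j,n}\le2S_j$. Then
\eqref{length} gives $T_j\le CS_j$. Moreover
\[
\sum_jS_j\le2\sum_i2^{n_i}\beta_i=2\sum_jB_j\le4C_1\sum_j\max_{\cK}R_j<\infty,
\]
which, with \eqref{loc}, justifies the rearrangements below. The second
inequality in \eqref{loc} gives
\[
\sum_n2^{-n-1}\ell_{j,0}(\kappa^{j,n}_t)+C_0\eta_j
\ge\frac{B_j}{6C_1}-4C_0\varepsilon S_j .
\]
Hence there is a constant $C_2$, not depending on $\varepsilon$, for which
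\[
c_j:=\sum_n2^{-n-1}\ell_{j,0}(\kappa^{j,n}_t)+C_0\eta_j
-8\varepsilon T_j+C_2\varepsilon S_j-\frac{B_j}{6C_1}\ge0 .
\]
Since $\kappa^{j,n}_t\ge\kappa_t$, the following measure is positive:
\[
\sigma_t=\sum_{j,n}2^{-n-1}\chi_j\cdot(\kappa^{j,n}_t-\kappa_t)+\sum_jc_je_j .
\]

\emph{Step 5: monotonicity.} Using $\sum_{j,n}2^{-n-1}\chi_j=1$, we obtain
\begin{equation}\label{ledger}
\sigma_t+\kappa_t=\kappa^*+\varpi
-\sum_j\Big[\sum_n2^{-n-1}\Gamma_j(\kappa^{j,n}_t)+8\varepsilon T_je_j\Big]
+\sum_iX_i(t),
\end{equation}
where
\[
X_i(t)=C_2\varepsilon\beta_i\sum_{n\le n_i}2^ne_{i+k_n}
-\frac{2^{n_i}\beta_i}{6C_1}\,e_{i+k_{n_i}} .
\]
At $t=0$ put $T_j=0$ and $X_i=0$. The right side of \eqref{ledger} is then
$\kappa^*+\varpi$. By \eqref{cost}, each square bracket is
$\preceq$-nondecreasing in $t$. It remains to show that each $X_i$ is
$\preceq$-nonincreasing.

Let $\gamma(t)=2^{n_i}\beta_iE_{i+k_{n_i}}$ and $\gamma(0)=0$. By
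\eqref{neigh}, $2^nE_{i+k_n}$ grows by a factor of at least $3/2$ when $n$
increases by one. So the first term of $\langle X_i(t),F\rangle$ lies between
$0$ and $3C_2\varepsilon\gamma(t)$. If $X_i(t)\ne X_i(t-1)$, then $t=1$, or
$\beta_i$ has at least doubled, or $n_i$ has increased. In each case
$\gamma(t)-\gamma(t-1)\ge\gamma(t)/3$, and therefore
\[
\langle X_i(t)-X_i(t-1),F\rangle
\le\Big(3C_2\varepsilon-\frac1{18C_1}\Big)\gamma(t).
\]
The choice $\varepsilon=\min\{1/20,\,1/(54C_1C_2)\}$ completes the proof.
\end{proof}

Comparison on a class of test functions wider than the exponentials is the
method of \cite{be,pi}. Applying It\^o's formula to a propagated test function
is also a known device; see Bergenthum and R\"uschendorf \cite{br}, where the
characteristics are ordered at each instant. Lemma \ref{online} lets us do
without such an ordering.

\begin{lemma}\label{compare}
If $M_0=0$ and $V_{m,\infty}\le v\,m!/2$ almost surely for all $m\ge2$, then
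$\EE f(M_\infty)\le P_{\kappa^*+\varpi}f(0)$ for all $f\in\cH$.
\end{lemma}

\begin{proof}
We first truncate. The martingale $M^U=M-(u-U)^+*(\mu^M-\nu^M)$ has jumps
$\min\{\Delta M_t,U\}+q_t$, where $q_t=\int(u-U)^+\nu^M(\{t\}\times du)$ and
$\sum_tq_t\le v/U$. By Minkowski's inequality, the quantity
$V_{m,\infty}^{1/m}$ for $M^U$ is at most $(v\,m!/2)^{1/m}+v/U$. Note that
$(v\,m!/2)^{1/m}\ge\min\{1,\sqrt v\}$. So for $0<\gamma<1$ and $U$ large,
$\gamma M^U$ satisfies $V_{m,\infty}\le\gamma v\,m!/2$ for all $m$. Also
$\EE(M_\infty-M^U_\infty)^2\le3v/U$. By Fatou's lemma, we may thus assume that
$\Delta M\le U$ and $V_{m,\infty}\le\gamma v\,m!/2$ for some constants $U$ and
$\gamma<1$.

Let $\kappa^M(dt,du)=u^2\nu^M(dt,du)+d\langle M^c,M^c\rangle_t\,\delta_0(du)$.
For $0<h<1$, let $\bar\kappa_t$ be the image of $\kappa^M([0,t]\times\cdot)$
under $u\mapsto h\lceil u^+/h\rceil$. It lives on the grid
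$\{0,h,\dots,h\lceil U/h\rceil\}$. Obtain $\hat\kappa_t\ge\bar\kappa_t$ by
replacing the mass $q$ at each grid point by $h^2(\lfloor q/h^2\rfloor+1)$.
This adds at most $h(U+2)$ to the total mass.

For a small deterministic $h$, we have $\hat\kappa_t\in\cK$ for all $t$.
Indeed, the margin $\gamma<1$ takes care of any fixed finite number of
moments, and $v(U+1)^{m-2}\le v\,m!/2$ for all large $m$. The process
$\hat\kappa$ is predictable, increasing and right continuous, and it has
finitely many possible values. Apply Lemma \ref{online} to its successive
values, and let $\hat\sigma_t$ be the measure obtained by time $t$. This is
again a predictable step process with finitely many possible values. Put
\[
\sigma_t=\hat\sigma_t+\hat\kappa_t-\bar\kappa_t\ge0,\qquad F_t=P_{\sigma_t}f .
\]
Then $\sigma_0\preceq\kappa^*+\varpi$ and
$\sigma_t+\Delta\bar\kappa_t\preceq\sigma_{t-}$. By \eqref{mono},
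\begin{equation}\label{jump}
F_t+A_{\Delta\bar\kappa_t}F_t\le P_{\sigma_t+\Delta\bar\kappa_t}f\le F_{t-}.
\end{equation}

Between the changes of $\hat\kappa$, $F_t(w)$ is a smooth function of $w$ and
of the finitely many masses of $\bar\kappa_t$. Its derivative in the mass at
$u$ is $-D_uF_t(w)$. Let $\bar\kappa^c$ be the continuous part of
$t\mapsto\bar\kappa_t$. We apply It\^o's formula and split each jump of
$F_t(M_t)$ into $F_t(M_t)-F_t(M_{t-})$ and $(F_t-F_{t-})(M_{t-})$. Since $F_t$
is predictable, $F_t(M_t)-F_0(0)$ is a local martingale plus
\[
\int_0^t\!\!\int D_uF_\tau(M_{\tau-})\,\kappa^M(d\tau,du)
-\int_0^tA_{d\bar\kappa^c_\tau}F_\tau(M_{\tau-})
+\sum_{\tau\le t}(F_\tau-F_{\tau-})(M_{\tau-}).
\]
All terms are locally integrable, because $\Delta M\le U$ and $F_t,F_t',F_t''$
are bounded by a deterministic multiple of $e^{\lambda w}$. As $D_uF_\tau$ is
nondecreasing in $u$, the increments of the first term are at most those of
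$\int A_{d\bar\kappa_\tau}F_\tau(M_{\tau-})$. After this replacement the
continuous parts cancel, and the remaining jumps are nonpositive by
\eqref{jump}. So $F_t(M_t)$ is a nonnegative supermartingale. By \eqref{mono},
\[
\EE f(M_t)\le\EE F_t(M_t)\le F_0(0)\le P_{\kappa^*+\varpi}f(0).
\]
Let $t\to\infty$ and use Fatou's lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{upper}.}
The claim is trivial for $z\le3$, so let $z>3$. If
$\alpha=\frac12\sqrt{v^2+2vx}<1$, increase $v$ until $\alpha=1$. This enlarges
the event. By \eqref{ids} it decreases $z^2/2$ by at most $2$, so the right
side of \eqref{main} grows by at most a constant factor. Hence we may assume
$\alpha\ge1$ and $z\ge2$. Since $z^2=2\alpha\lambda^2r$, and either $r\le2$ or
$\lambda\ge1/2$, we then have $r\le2z^2$.

Take $N=2+\lceil10\log z/\log(1/\lambda)\rceil$. Then
\begin{equation}\label{eta}
\eta\le v\lambda^2\lambda^{(N-2)/2}\sum_{m\ge2}m^2\lambda^{(m-2)/2}
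\le Cv\lambda^2r^3z^{-5}=Crz^{-3}\le C/z .
\end{equation}
Since $\log(1/\lambda)\ge1/r$ and $\lambda\le r-1\le x/v$, we have
$r\log(1/\lambda)\ge\max\{1,\log(v/x)\}$. Thus
\begin{equation}\label{N}
\frac Nr\le C\Big(1+\frac{\log z}{\log(e+v/x)}\Big).
\end{equation}

The set $I=\{(\omega,t):V_{m,t}\le v\,m!/2\text{ for all }m\ge2\}$ is
predictable, and its sections are intervals containing $0$. The martingale
$1_I\cdot M$ agrees with $M$ on $I$ and satisfies the hypothesis of Lemma
\ref{compare}. We replace $M$ by it.

To construct the test function, let
\[
\varphi(w)=\frac{6(w-\sin w)}{w^3}=\frac32\int_{-1}^1(1-|t|)^2e^{itw}dt .
\]
Then $0<\varphi\le\varphi(0)=1$ and $\varphi(w)\asymp(1+w^2)^{-1}$. Two
integrations by parts give $|\varphi^{(p)}(w)|\le C(p+1)^2/(1+w^2)$. So
$|\varphi^{(p)}|\le C_3^p\varphi$ for some $C_3$, and
\[
f(w)=e^{\lambda(w-x)}\varphi\big(\theta(w-x)/C_3\big)
\]
belongs to $\cH$. It is positive, increasing and convex, and $f(x)=1$. By
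Doob's maximal inequality and Lemma \ref{compare}, the probability in
\eqref{main} is at most $P_{\kappa^*+\varpi}f(0)$.

By \eqref{ids},
$P_{\kappa^*+t\varpi}f(w)\le e^{\lambda w-z^2/2+\Lambda(\varpi)}$ for
$0\le t\le1$. So \eqref{interp}, the bound $F''\le2\lambda^2F$ and \eqref{eta}
give
\[
P_{\kappa^*+\varpi}f(0)-P_{\kappa^*}f(0)
\le2\Lambda(\varpi)e^{\Lambda(\varpi)}e^{-z^2/2}\le Ce^{-z^2/2}/z .
\]
Now tilt the law of $Z_{\kappa^*}$ by $e^{\lambda Z_{\kappa^*}}$. Then
$Z_{\kappa^*}-x$ has the law of $S-\alpha r$, where $S$ is a sum of a
Poisson$(\alpha)$ number of independent exponential variables with mean $r$. A
sum of $n\ge1$ such variables has density at most $1/(r\sqrt n)$. Hence $S$
has density at most $C/(r\sqrt\alpha)$ on $(0,\infty)$. Its atom at zero
contributes at most $\varphi(\theta\alpha r/C_3)\le C/(\theta\alpha r)$ to the
next expectation. Since $\alpha\ge1$, we obtain from \eqref{ids}
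\[
P_{\kappa^*}f(0)=e^{-z^2/2}\,\EE\varphi\big(\theta(S-\alpha r)/C_3\big)
\le\frac{Ce^{-z^2/2}}{\theta r\sqrt\alpha}
\le\frac{Ce^{-z^2/2}}{z}\sqrt{\frac Nr}.
\]
Together with \eqref{N}, this proves \eqref{main}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.}
Since $p(x,y,1)$ is nonincreasing in $x$, it suffices to treat $z\ge z_0$ for
a large absolute constant $z_0$. As $v\ge1$, we have $\alpha\ge z/2$. Also
$\lambda\asymp\min\{1,x/v\}$. So it is enough to find an integral satisfying
\eqref{bc} for which \eqref{prob} is at least
\begin{equation}\label{goal}
c\,z^{-1}e^{-z^2/2}(1+\lambda\log\alpha)^{1/2}.
\end{equation}

Let $L=\frac r3\log\alpha\ge r$ and $\nu_0(du)=\frac v2e^{-u}du$ on
$(0,\infty)$. We hold back a part $\pi\le\nu_0$ of this intensity. If
$\lambda L\le16$, take $\pi=0$. Otherwise take
\[
\pi(du)=e^{-\lambda u}\min\Big\{\frac1L,\ \frac v2e^{-u/r}\Big\}1_{\{u\ge L\}}du .
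\]
The minimum equals $1/L$ on $[L,3L]$. In both cases
$\int e^{\lambda u}\pi(du)\le3$, and $\int u^ke^{\lambda u}\pi(du)\le CL^k$
for $k=1,2$.

On the time interval $[0,1]$, let $\mu$ be a Poisson measure with intensity
$dt\,(\nu_0-\pi)(du)$. Put $W(t,u)=u$, $M=W*(\mu-\nu)$ and $Y=M_1$. By
\eqref{ids}, $\EE e^{\lambda(Y-x)}\ge e^{-z^2/2-3}$. After tilting by
$e^{\lambda Y}$, the variable $Y$ is a shifted compound Poisson variable with
L\'evy measure $\nu'=e^{\lambda u}(\nu_0-\pi)$. Its mean is $x-O(L)$ and its
variance is $2\alpha r^2-O(L^2)$. By the Berry--Esseen theorem, applied to $n$
identically distributed summands with $n\to\infty$, its distribution function
differs from the corresponding normal one by at most
\[
C\int u^3d\nu'\Big/\Big(\int u^2d\nu'\Big)^{3/2}\le C/\sqrt\alpha .
\]
Note that $L/(r\sqrt\alpha)=(\log\alpha)/(3\sqrt\alpha)$. For $z_0$ large,
every interval $I\subset[x-r\sqrt{2\alpha},\,x+r\sqrt{2\alpha}]$ of length
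$|I|\ge L/16$ therefore has tilted probability at least
$c|I|/(r\sqrt\alpha)$. By \eqref{ids},
\begin{equation}\label{window}
\EE\big[e^{\lambda(Y-x)}1_{\{Y\in I\}}\big]
\ge c\,e^{-z^2/2}\frac{\lambda|I|}{z\sqrt r}.
\end{equation}

Suppose $\lambda L\le16$. Then $\lambda r\log\alpha\le48$, so
$r=1+\lambda r\le2$ and $\lambda\log\alpha\le48$. Stop at time $1$. Condition
\eqref{bc} holds with equality and $C(W)_1=v$. Now \eqref{window} with
$I=[x,x+1/\lambda]$ gives \eqref{goal}.

Suppose $\lambda L>16$, and put $d=\sqrt{L/\lambda}\le L/4$ and
$I=[x-2L,\,x-3L/2]$. If $Y\notin I$, stop at time $1$. If $Y\in I$, then
during $(1,2]$ let $\mu$ have points with mark $\xi$ at Poisson rate $q$, where
\[
\xi=x-Y+1/\lambda,\qquad q=\frac{d}{6L}e^{-\lambda\xi}.
\]

We check \eqref{bc}. Write $\pi_m=\int u^m\pi(du)$. We have
$[\xi-d,\xi+d]\subset[L,3L]$. On the right half of this interval if
$m\ge\lambda\xi$, and on the left half otherwise,
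\[
(u/\xi)^me^{-\lambda(u-\xi)}\ge(u/\xi)^{\lambda\xi}e^{-\lambda(u-\xi)}
\ge e^{-\lambda(u-\xi)^2/\xi}\ge e^{-1}.
\]
Here we used $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence
\begin{equation}\label{reserve}
\pi_m\ge\frac{d}{eL}\xi^me^{-\lambda\xi}\ge2q\xi^m,\qquad m\ge1 .
\end{equation}
The density $d\pi/d\nu_0$ is nondecreasing, and $2\pi_m/(v\,m!)$ is its mean
under the Gamma$(m+1)$ law. So $\pi_m/m!$ is nondecreasing in $m$, and for
$m\ge3$ we get $\pi_m/m!\ge\pi_3/6\ge L\pi_2/6\ge\pi_2$. With
$t'=\min\{t,1\}$, it follows that
\[
Q(W,m)_t\le t'\Big(\frac{v\,m!}{2}-\frac{\pi_m}{2}\Big)
\le\frac{m!}{2}\,t'(v-\pi_2)\le\frac{m!}{2}C(W)_t .
\]
Also $C(W)_2\le v-\pi_2/2\le v$.

On $\{Y\in I\}$, a point falls in $(1,2]$ with conditional probability
$1-e^{-q}\ge q/2$. In that case $M_2\ge Y+\xi-q\xi\ge x$, because
$q\xi\le\xi e^{-\lambda\xi}\le1/\lambda$. By \eqref{window},
\[
\PP(M_2\ge x)\ge\frac{d}{12eL}\EE\big[e^{\lambda(Y-x)}1_{\{Y\in I\}}\big]
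\ge c\,e^{-z^2/2}\frac{\lambda d}{z\sqrt r}
\ge c\,\frac{e^{-z^2/2}}{z}\sqrt{\lambda\log\alpha}.
\]
Finally, $\lambda\log\alpha\ge1$. This follows from $\lambda L>16$ if
$r\le2$, and from $\lambda\ge1/2$ otherwise. So \eqref{goal} holds. \qed

\begin{remark}\rm
These examples have only positive jumps, so they also satisfy the condition on
absolute moments used in \cite{vdg}. For them the quantity $\Xi(W)_t$ of
\cite{wls} equals $W*\nu_t$, which is at most $y^2/(2K)$ by \eqref{reserve}.
When $y=K$ they satisfy every hypothesis of \cite[Theorem 1.1]{wls}. Thus
\eqref{uniform} remains true if the condition $\Xi(W)_t\le K$ is added.
\end{remark}

\begin{remark}\rm
The inequality in \cite{wls} is displayed for $|W*(\mu-\nu)|$, but conditions
on positive jumps control only the upper tail. For example, take $W=-b$ and a
Poisson process of total intensity $b^{-2}$. Then $C(W)\le1$ and $Q(W,m)=0$,
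while for large $b$ the integral falls below $-b/2$ with probability of order
$b^{-2}$. If \eqref{bc} holds for both $W$ and $-W$, Theorem \ref{upper} gives
a two-sided bound.
\end{remark}

\section{Applications}

We first consider discrete time. Let $(Y_k)$ be adapted to $(\mathcal F_k)$,
let $\psi$ be a measurable function with $\EE\psi(Y_k)^2<\infty$, and put
\[
\xi_k=\psi(Y_k)-\EE[\psi(Y_k)\mid\mathcal F_{k-1}],\qquad
X^\psi_n=\sum_{k\le n}\xi_k,\qquad
C(\psi)_n=\sum_{k\le n}\EE[\xi_k^2\mid\mathcal F_{k-1}].
\]
The next result needs neither a Bernstein condition on each step nor a lower
bound on $C(\psi)_n$.

\begin{theorem}
Suppose that, for all $n\ge1$ and $m\ge3$,
\[
\sum_{k\le n}\EE[(\xi_k^+)^m\mid\mathcal F_{k-1}]\le\frac{m!}{2}K^{m-2}C(\psi)_n .
\]
Then, for $y>0$ and $u\ge2$,
\[
\PP\big(X^\psi_n\ge y\sqrt{2u}+Ku\text{ and }C(\psi)_n\le y^2
\text{ for some }n\big)\le Ce^{-u}\sqrt{\frac{\log u}{u}} .
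\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{upper} to $M_t=X^\psi_{\lfloor t\rfloor}$ with
$z=\sqrt{2u}$.
\end{proof}

We next consider the maximum of $n$ stochastic integrals. The bound $e^{-u}$
controls it from the level $u=\log n$ on. In the worst case the correct level
is, up to an additive constant,
\[
u_n=\log n-\tfrac12\log\log n+\tfrac12\log\log\log n .
\]

\begin{theorem}
Let $n$ exceed a suitable absolute constant, let $|\tau|\le\frac14\log n$, and
put $u=u_n+\tau$. Suppose that $M^i=W^i*(\mu^i-\nu^i)$, $1\le i\le n$, satisfy
\eqref{bc} and $C(W^i)_\infty\le y^2$. Then
\[
\PP\Big(\max_{i\le n}M^i_t\ge y\sqrt{2u}+Ku\text{ for some }t\Big)\le Ce^{-\tau}.
\]
If $K\le y\le K\sqrt u$, there are such integrals for which this probability
is at least $1-\exp(-ce^{-\tau})$.
\end{theorem}

\begin{proof}
We have $u\asymp\log n$, so $ne^{-u}\sqrt{(\log u)/u}\asymp e^{-\tau}$. The
upper bound follows from Theorem \ref{upper} and a union bound. If
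$y\le K\sqrt u$, then $x=y\sqrt{2u}+Ku$ satisfies $Kx\ge y^2$. Take $n$
independent copies of the integral from Theorem \ref{lower}. Each has
$C(W)_\infty\le y^2$ and reaches $x$ with probability at least $ce^{-\tau}/n$.
\end{proof}

\end{document}
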